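# Optimal error and iteration complexity of reweighted least-squares algorithms for linear diagonal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively reweighted least squares (IRLS), linear recursive feature machines (lin-RFM), and alternating minimization on linear diagonal networks differ only in how one least-squares solution determines the next weights. Kaushik, Romberg, and Muthukumar computed the asymptotic error of a given reweighting function on fresh Gaussian batches, and observed that a few iterations can suffice. In this work, we determine how far any reweighting can improve this performance. We give a scalar recursion for the smallest error attainable with diagonal weights at each iteration, and we construct reweighting functions in their class that approach it. We then determine, up to an additive constant, the number of iterations needed for sparse recovery at low noise. In dimension $d$, it is $\log^* d$ for signals separated from zero and $\log\log d/\log(1+b/2)$ for continuously distributed groups of size $b$. The iteration lower bounds allow full weight matrices, unlimited memory, and unlimited computation between iterations.

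## 1 Introduction

Many sparse recovery methods replace a non-smooth penalty by a sequence of quadratic ones. Under the parameterization $\theta=u\odot v$, these methods train a linear diagonal network through updates of the form

$$
\begin{aligned}
u^{(t)}&=\arg\min_{u\in\mathbb R^d}\ \frac1n\Big\|y^{(t)}-\frac1{\sqrt d}X^{(t)}(u\odot v^{(t-1)})\Big\|^2+\frac\lambda d\|u\|^2,\\
v^{(t)}&=\psi(u^{(t)},v^{(t-1)}).
\end{aligned}\tag{1}
$$

Kaushik, Romberg, and Muthukumar [1] characterize these iterates as $n,d\to\infty$, when each step uses a fresh Gaussian batch. Their result evaluates any given $\psi$, but it does not say what a better $\psi$ could achieve. This leaves several questions:

- What is the smallest error attainable in $T$ iterations?
- Can a well-designed reweighting reach the noise level in a bounded number of iterations?
- How much can be gained from group structure?

**Contributions:** We allow the weights to be arbitrary functions of all previous iterates, and we prove the following.

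**(1)** A scalar recursion gives the optimal asymptotic error over all diagonal reweightings. One bounded, continuous $\psi$ and one $\lambda$ come arbitrarily close to it at all of the first $T$ iterations simultaneously.

**(2)** The optimal number of iterations for squared error $\varepsilon$ is $N(\min\{d,1/\varepsilon\})+O(1)$. Here $N(x)$ is $\log^*x$ or $\log\log x/\log(1+b/2)$, depending on the signal. This result is non-asymptotic, and full weight matrices save only $O(1)$ iterations over diagonal ones.

**(3)** For uniformly distributed groups, using the group structure raises the optimal order of convergence from $3/2$ to $1+b/2$. It never lowers the best long-run error of diagonally reweighted iterates.

### 1.1 Related work

**Convergence of reweighted and alternating methods:** On a fixed noiseless data set, IRLS for the $\ell_p$ penalty with $p<1$ converges locally with order $2-p$ [2]. Finite-sample trajectories of matrix lin-RFM are studied in [3]. For sample-split phase retrieval, [4] proves that alternating minimization has order exactly $3/2$. Like [1], these works analyze specified updates. Our lower bounds hold over all reweightings.

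**Optimal weights and streaming inference:** For a single ridge regression, Wu and Xu [5] identify the prior second moment as the optimal weight, and the resulting error satisfies an equation of Tse–Hanly type [6]. Mini-batch approximate message passing [7] adds up effective Gaussian precisions across batches. Our recursion combines these two ideas. The optimality analysis in [7] takes the information passed between batches to be a Gaussian observation of the signal. We have to prove that the actual iterates contain nothing more of use. The algorithm behind our non-asymptotic upper bound is a batched relative of subspace pursuit and hard thresholding pursuit [8, 9].

**Lower bounds for classes of algorithms:** The closest results in spirit are [10, 11], which find the optimal error of first-order methods with Lipschitz updates and a fixed number of iterations. We treat exact least-squares solves, measurable updates, and a number of iterations that grows with $d$. Memory–sample lower bounds for regression [12, 13] concern dense signals and limit the number of stored bits. We limit the access to the data instead. Our main tool is a density calculation of Kac–Rice type, a method with a long history for minimum contrast estimators [14].

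## 2 Background and formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms. The function $\chi(x)=x/(1+x)$ acts entrywise on vectors and spectrally on positive semidefinite matrices. The iterated logarithm $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$.

**Formulation:** Fix $\delta=n/d$ and a block size $b$ dividing $d$. The case $b=1$ is the ungrouped model. Batch $t$ is

$$
y^{(t)}=d^{-1/2}X^{(t)}\theta^*+\sigma\epsilon^{(t)},\qquad \sigma>0,
$$

where all entries of all $X^{(t)}\in\mathbb R^{n\times d}$ and $\epsilon^{(t)}\in\mathbb R^n$ are independent standard Gaussians, independent of $\theta^*$. We consider the iterates

$$
z^{(t)}=\arg\min_{z\in\mathbb R^d}\ \frac1n\Big\|y^{(t)}-\frac1{\sqrt d}X^{(t)}z\Big\|^2+\frac1d z^\top W_t^{-1}z, \tag{2}
$$

and three nested classes of algorithms.

- **Policies:** The matrix $W_t\succ0$ is any Borel function of $z^{(1)},\dots,z^{(t-1)}$ and an independent random seed. The output $\hat\theta$ is any Borel function of the $T$ iterates and the seed. These functions may depend on $n,d,\sigma$ and the law of $\theta^*$.
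- **Diagonal policies:** Each $W_t$ is diagonal. With nonzero weights, (1) is the case $W_t=\operatorname{diag}(v^{(t-1)})^2/\lambda$ and $z^{(t)}=u^{(t)}\odot v^{(t-1)}$.
- **Network policies:** The algorithm is (1), with $\lambda>0$ and a bounded continuous $\psi:\mathbb R^b\times\mathbb R^b\to(0,\infty)^b$ applied to each block. All blocks of $v^{(0)}$ equal one positive vector. The output blocks are $f(v_i^{(T)})$ for a bounded continuous $f$. None of these choices depends on $d$.

Network policies satisfy the assumptions of [1].

## 3 A precise characterization of the optimal error

We first specify the distribution of the signal.

**Assumption 1.** The blocks $\theta_i^*\in\mathbb R^b$ are i.i.d. copies of $\Theta\sim\pi$, and $\|\Theta\|\le B$.

For $q\ge0$, let $Z_q=q\Theta+\sqrt q\,G$ with an independent $G\sim\mathcal N(0,I_b)$. This is a Gaussian observation of $\Theta$ with precision $q$. For $k\in\{1,2\}$, define

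$$
\Sigma_q=\operatorname{diag}\big(\mathbb E[\Theta_j^2\mid Z_q]\big)_{j\le b},\qquad
D(p,q)=\frac1b\,\mathbb E\operatorname{tr}\chi(p\Sigma_q),\qquad
R_k(q)=\frac1b\inf_f\mathbb E\|f(Z_q)-\Theta\|_k^k .
$$

Starting from $q_0=0$, let $p_t>0$, $q_t$ and $e_t$ be determined by

$$
\sigma^2p_t+D(p_t,q_{t-1})=\delta,\qquad q_t=q_{t-1}+p_t,\qquad e_t=\frac{\delta}{p_t}-\sigma^2. \tag{3}
$$

The first equation has a unique solution, since its left side increases continuously and strictly from $0$ to $\infty$. The number $p_t$ is the largest precision that iteration $t$ can supply when the earlier iterations have supplied $q_{t-1}$. All results below are proved in Appendix A.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\delta,\sigma,\varepsilon>0$, $T\ge1$ and $k\in\{1,2\}$.*

*(a) For every sequence of diagonal policies, with probability tending to one as $d\to\infty$,*

$$
\frac1d\|z^{(t)}-\theta^*\|^2\ge e_t-\varepsilon\quad\text{for all }t\le T,\qquad \frac1d\|\hat\theta-\theta^*\|_k^k\ge R_k(q_T)-\varepsilon .
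$$

*(b) There is a network policy for which, with probability tending to one, these errors are at most $e_t+\varepsilon$ for all $t\le T$ and $R_k(q_T)+\varepsilon$, respectively.*

The policy in (b) takes $\lambda=\sigma^2/\delta$ and keeps $v_j^2$ close to the posterior second moment of coordinate $j$. It stores the iteration number and a sufficient statistic in the low-order digits of $v$. Thus memory, schedules, and interactions between blocks give no asymptotic advantage over the form (1).

The same use of low-order digits is the main obstacle to proving (a). Wasserstein convergence, as established in [1], does not control what those digits reveal about $\theta^*$. For example, let $n<d$, let $\theta^*\ne0$ be binary, and set $\sigma=0$. The minimum-norm interpolator $z$ satisfies $\langle z,\theta^*\rangle=\|z\|^2$. Since $z$ lies in any fixed hyperplane with probability zero, this identity determines $\theta^*$. By continuity, for fixed $d$, one iteration suffices with high probability if $\sigma$ is small enough.

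We therefore compare densities. Lemma 1 bounds the law of an iterate by Gaussian sequence models, losing a factor that is polynomial in $d$ and $1/\sigma$ and *independent of the weights*. Events that are exponentially unlikely in the sequence models then remain unlikely for every policy.

### 3.1 Application to sparse linear regression

Consider first the experiment in [1], where $b=1$, $\delta=1/8$, $\sigma=0.1$ and $\Theta\sim\mathrm{Bernoulli}(0.01)$. After eight iterations, the best predicted squared error in their Figure 3b is about $2.2\times10^{-3}$. Appendix C shows that

$$
7.9\times10^{-4}\le e_8\le1.07\times10^{-3}.
$$

So the best possible improvement of that iterate's error is a factor between two and three.

We next let the noise level and target error vary, possibly with $d$.

**Assumption 2.** The block $\Theta$ is zero with probability $1-\rho$ and otherwise has law $\nu$, where $0<\rho<\delta<1-\rho$. One of the following holds:

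- **(S)** $\nu$ vanishes near the origin, and its support spans $\mathbb R^b$.
- **(C)** Near the origin, $\nu$ has a density bounded above and below by positive constants.

Set

$$
N(x)=\log^*x\ \text{ in case (S)},\qquad N(x)=\frac{\log\log x}{\log(1+b/2)}\ \text{ in case (C)}.
$$

Let $T^*(\varepsilon)$ be the smallest number of iterations with which some policy achieves $\frac1d\|\hat\theta-\theta^*\|^2\le\varepsilon$ with probability at least $1/2$.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C=C(\pi,\delta)$ such that, whenever $d\ge C$, $\sigma\ge\exp(-d^{1/10})$ and $C\sigma^2\le\varepsilon\le1/C$,*

$$
\big|\,T^*(\varepsilon)-N(\min\{d,1/\varepsilon\})\,\big|\le C .
$$

*With fewer than $N(\min\{d,1/\varepsilon\})-C$ iterations, every policy succeeds with probability at most $1/d$. The upper bound is achieved by a diagonal policy that outputs its last iterate.*

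No bounded number of iterations reaches the noise level uniformly in $\sigma$. For Bernoulli signals and $\sigma=1/d$, exact recovery takes $\log^*d+O(1)$ iterations. For continuous amplitudes and $b=1$, the iteration count corresponds to convergence of order $3/2$. The nearly quadratic local order in [2] therefore has no global counterpart in the batched setting.

These bounds measure the cost of reducing each batch to a least-squares solution. An estimator that pools the raw data reaches error $O(\sigma^2)$ from $\lceil2/\delta\rceil$ batches.

## 4 Grouped reweighting and the limits of structured feature learning

The experiments in [1] show that group-aware reweighting outperforms entrywise reweighting after a few iterations. We can now compare the best member of each class. Call a network policy *entrywise* if it is a network policy for block size one. Let $\pi_1$ be the law of a uniformly chosen coordinate of $\Theta$.

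**Corollary 3.** *Suppose Assumption 1 holds, and let $d\to\infty$ with all other parameters fixed.*

*(a) Suppose Assumption 2 holds with $\nu$ uniform on $[-1,1]^b$, and let $C\sigma^2\le\varepsilon\le1/C$ for a large enough $C(\pi,\delta)$. The best network policy and the best entrywise policy need, respectively,*

$$
\frac{\log\log(1/\varepsilon)}{\log(1+b/2)}+O(1)\qquad\text{and}\qquad\frac{\log\log(1/\varepsilon)}{\log(3/2)}+O(1)
$$

*iterations to produce an iterate with limiting squared error at most $\varepsilon$.*

*(b) For every $\pi$, the optimal errors $e_t$ decrease to $e_\infty=\delta/p-\sigma^2$, where*

$$
\sigma^2p+\int\chi(px^2)\,\pi_1(dx)=\delta .
$$

*Entrywise policies come arbitrarily close to this limit. For $\Theta=\mathrm{Bernoulli}(\rho)\mathbf 1_b$, it equals $\rho/(1+p)\ge\rho-\delta$ for every $b$.*

Once the reweighting is optimized, groups shorten the approach to the error floor, but the floor itself depends on the total sparsity. In the Bernoulli example, if a batch has fewer samples than there are nonzero entries, the iterates stay inaccurate however few groups are active.

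## 5 Conclusion

We determined the optimal error of batched diagonal reweighting at each iteration, and the number of iterations that any quadratic reweighting needs for sparse recovery. Our near-optimal $\psi$ uses the prior and is highly oscillatory, and the constants in Theorem 2 are not optimized. It would be interesting to learn how closely simple reweighting functions can approach (3). Our proofs also use fresh batches and do not cover policies that reuse data.

## A Proof of main results

### A.1 Notation and background

Write $\theta=\theta^*$. The constants $c,C>0$ depend only on $(\pi,\delta)$ and may change between lines. With $s=\sigma\sqrt d$, $\tilde y=X\theta+s\epsilon$ and $\Lambda=nW^{-1}$, the update (2) becomes

$$
z=(X^\top X+\Lambda)^{-1}X^\top\tilde y. \tag{4}
$$

For general policies we use the *full version* of (3), in which $\Sigma_q$ is replaced by $\operatorname{Cov}(\Theta\mid Z_q)$. The posterior given $Z_q$ is proportional to

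$$
\exp\big(x^\top Z_q-q\|x\|^2/2\big)\,\pi(dx). \tag{5}
$$

By bounded convergence, $R_k$ and both versions of $D$ are continuous.

They are also nonincreasing in $q$. Indeed, for $q<q'$, we can generate $Z_q$ from $Z_{q'}$ by scaling and adding independent noise. This proves the claim for $R_k$. It also gives $\mathbb E[\Sigma_{q'}\mid Z_q]\preceq\Sigma_q$ in both versions, and $\Sigma\mapsto\operatorname{tr}\chi(p\Sigma)$ is concave and increasing.

We use two published results.

**Concentration [15].** Let $F\ge0$ be a 1-Lipschitz function of a standard Gaussian vector, or a convex 1-Lipschitz function of independent blocks of norm at most $B$. Then

$$
\mathbb P\{F\le(\mathbb EF^2)^{1/2}-x\}\le Ce^{-cx^2}\qquad(x\ge0). \tag{6}
$$

These are the Gaussian and Talagrand concentration inequalities. Their sub-Gaussian tails allow the median to be replaced by $(\mathbb EF^2)^{1/2}$.

**State evolution [1, Theorem 2 and Appendix C].** Consider a network policy and a signal with bounded blocks whose empirical law converges to $\pi$. Vector operations below are entrywise, and $\bar{\mathbb E}$ denotes expectation averaged over the $b$ coordinates. Let $V_0$ be the initial block, let the $G_t$ be independent standard Gaussian vectors, and define

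$$
\begin{gathered}
S_t=\chi(\gamma_tV_{t-1}^2/\lambda),\qquad \gamma_t=1-\frac{\bar{\mathbb E}S_t}{\delta}>0,\qquad
\zeta_t^2=\frac{\sigma^2+\bar{\mathbb E}[(1-S_t)^2\Theta^2]}{\delta-\bar{\mathbb E}S_t^2},\\
U_t=\frac{S_t(\Theta+\zeta_tG_t)}{V_{t-1}},\qquad V_t=\psi(U_t,V_{t-1}).
\end{gathered}\tag{7}
$$

Then the empirical law of the blocks of $(u^{(t)},v^{(t-1)},\theta)$ converges in Wasserstein-2 distance, in probability, to the law of $(U_t,V_{t-1},\Theta)$. In the notation of [1], $\kappa=1/\delta$, $\gamma=\tau/\beta$ and $\zeta=\beta\sqrt\kappa$. The weights are bounded, so the squared error has quadratic growth and converges as well.

### A.2 A finite-sample lower bound

**Proposition 4.** *Suppose Assumption 1 holds. Let $\bar p_t,\bar q_t$ follow (3) with $\delta+d^{-1/10}$ in place of $\delta$. Use the original version for diagonal policies and the full version for general policies. Suppose $d\ge C$, $\sigma\ge\exp(-d^{1/10})$ and $\max\{T,\bar q_T\}\le d^{1/10}$. Then, with probability at least $1-1/d$,*

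$$
\frac1d\|z^{(t)}-\theta\|^2\ge\frac\delta{\bar p_t}-\sigma^2\quad(t\le T),\qquad
\frac1d\|\hat\theta-\theta\|_k^k\ge R_k(\bar q_T)-d^{-1/4}.
$$

*Proof.* Condition on the random seed.

**Step 1: Reduction to Gaussian sequence models.** Apply Lemma 1 with $L=\exp(2d^{1/10})$ at each iteration, conditionally on $\theta$ and the past. Let $\mathcal E$ be the intersection of the resulting events, so that $\mathbb P(\mathcal E^c)\le T/L$.

Label iteration $t$ by the position $j_t$ of $\bar\mu$ in the ordered set $\mathcal M(\Lambda_t)$ and by the value $\zeta_t$ of $\bar\zeta$. There are at most $L^{8T}$ label sequences. In this proof only, write $p_t=\zeta_t^{-2}$ and $q_t=p_1+\dots+p_t$. On $\mathcal E$, Lemma 1(i) gives

$$
\delta\le\sigma^2p_t+\frac{p_t}d\|z^{(t)}-\theta\|^2\le(1+1/L)\delta. \tag{8}
$$

For a *fixed* label sequence $\alpha$, let $\mathbb Q_\alpha$ be the law obtained by running the same policy with (4) replaced by

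$$
z^{(t)}=S_t(\theta+\zeta_tG_t),\qquad S_t=\mu_t(\Lambda_t+\mu_tI)^{-1}.
$$

Here the $G_t\sim\mathcal N(0,I_d)$ are independent, and $\mu_t$ is element $j_t$ of $\mathcal M(\Lambda_t)$, or $1$ if there is no such element. Applying Lemma 1(ii) successively shows that, for every event $H$ determined by $\theta$ and the iterates,

$$
\mathbb P(\mathcal E,\ \text{labels}=\alpha,\ H)\le L^{18T}\,\mathbb Q_\alpha(H). \tag{9}
$$

Under $\mathbb Q_\alpha$, let $\mathcal F_t$ be generated by the observations $\theta+\zeta_jG_j$, $j\le t$. The matrix $S_t$ is $\mathcal F_{t-1}$-measurable, satisfies $0\preceq S_t\preceq I$, and is diagonal for a diagonal policy. Given $\mathcal F_t$, the blocks of $\theta$ are independent. Their posteriors are (5), evaluated at the blocks of $\sum_{j\le t}p_j(\theta+\zeta_jG_j)$, which are i.i.d. copies of $Z_{q_t}$.

**Step 2: Excluding large precisions.** Suppose $\alpha$ has $p_t>\bar p_t$ for some $t$, and take the first such $t$. Then $q_{t-1}\le\bar q_{t-1}$. Work under $\mathbb Q_\alpha$, and put $S=S_t$ and $F=\|(I-S)\theta\|$.

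Given $\theta$ and $\mathcal F_{t-1}$, the variable $\sqrt{p_t}\|z^{(t)}-\theta\|$ is 1-Lipschitz in $G_t$. Its second moment is $p_tF^2+\operatorname{tr}S^2\ge\bar p_tF^2+\operatorname{tr}S^2$. Given $\mathcal F_{t-1}$, the function $F$ is convex and 1-Lipschitz in $\theta$. Two applications of (6) show that, outside probability $Ce^{-c\sqrt d}$,

$$
\sqrt{p_t}\,\|z^{(t)}-\theta\|\ge\Big(\bar p_t\,\mathbb E[F^2\mid\mathcal F_{t-1}]+\operatorname{tr}S^2\Big)^{1/2}-(1+\sqrt{\bar p_t})\,d^{1/4}.
$$

Let $\mathbf\Sigma$ be the block-diagonal matrix formed from the posterior matrices $\Sigma_{q_{t-1}}$ of the blocks. In both versions, $\mathbb E[F^2\mid\mathcal F_{t-1}]\ge\operatorname{tr}[(I-S)\mathbf\Sigma(I-S)]$. Completing the square in $S$ gives

$$
\bar p_t\operatorname{tr}[(I-S)\mathbf\Sigma(I-S)]+\operatorname{tr}S^2\ge\operatorname{tr}\chi(\bar p_t\mathbf\Sigma).
$$

The right side is a sum of $d/b$ i.i.d. terms in $[0,b]$. By Hoeffding's inequality, it is at least $dD(\bar p_t,q_{t-1})-d^{3/4}$ outside probability $e^{-c\sqrt d}$. Using $D\le1$, $\bar p_t\le d^{1/10}$, and monotonicity in $q$, we obtain

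$$
\sigma^2p_t+\frac{p_t}d\|z^{(t)}-\theta\|^2\ge\sigma^2\bar p_t+D(\bar p_t,\bar q_{t-1})-5d^{-1/5}=\delta+d^{-1/10}-5d^{-1/5}.
$$

This violates (8) for large $d$. Hence (8) has $\mathbb Q_\alpha$-probability at most $Ce^{-c\sqrt d}$.

**Step 3: Bounding the errors.** Suppose instead that $p_t\le\bar p_t$ for all $t$. Then (8) gives the bound on the iterates.

For the output, we may clip the entries of $\hat\theta$ to $[-B,B]$. Under $\mathbb Q_\alpha$ and given $\mathcal F_T$, the block losses are independent and bounded. Their conditional means are at least the posterior Bayes risks, which are bounded and i.i.d. with mean $bR_k(q_T)\ge bR_k(\bar q_T)$. By two applications of Hoeffding's inequality, the output bound fails with $\mathbb Q_\alpha$-probability at most $Ce^{-c\sqrt d}$.

Summing (9) over all label sequences bounds the total failure probability by

$$
T/L+CL^{26T}e^{-c\sqrt d}.
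$$

This is at most $1/d$ for large $d$, because $T\log L\le2d^{1/5}$. ∎

### A.3 Proof of Theorem 1

Part (a) follows from Proposition 4, since continuity gives $\bar p_t\to p_t$ and $\bar q_T\to q_T$ as $d\to\infty$. We now prove (b), taking $\lambda=\sigma^2/\delta$.

**Step 1: The ideal weights.** Put $Z^{(0)}=0$ and $Z^{(t)}=Z^{(t-1)}+p_t\Theta+\sqrt{p_t}G_t$. Let $H_t(x)=\mathbb E[\Theta^2\mid Z_{q_t}=x]$, which is bounded and continuous by (5).

Suppose that $V_{t-1}^2=H_{t-1}(Z^{(t-1)})$. By (3), the unique solution for $\gamma_t$ in (7) is $\lambda p_t$, so $S_t=\chi(p_tV_{t-1}^2)$ and $\bar{\mathbb E}S_t=\delta-\sigma^2p_t$. Conditioning on $Z^{(t-1)}$ gives

$$
\bar{\mathbb E}[(1-S_t)^2\Theta^2]=\frac{\bar{\mathbb E}[S_t(1-S_t)]}{p_t}.
$$

It follows that $\zeta_t^2=1/p_t$ and that the squared error is $\bar{\mathbb E}S_t/p_t=e_t$.

**Step 2: Encoding them in one function.** Fix $\eta\in(0,1)$. Let $[x]$ be a nearest point to $x$ in the finite grid $\eta\mathbb Z^b\cap[-1/\eta,1/\eta]^b$. For $0\le t\le T$ and each grid point $x$, choose pairwise distinct codewords $v(t,x)\in(0,B+1]^b$ within $\eta$ of $\sqrt{H_t(x)}$. Set $V_0=v(0,0)$. For $1\le t\le T$ and $v=v(t-1,x)$, define

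$$
\psi_0(u,v)=v\big(t,\ [\,x+u(p_tv+1/v)\,]\big).
$$

As functions of $u$, these finitely many maps are continuous off finitely many hyperplanes. Remove an open neighborhood $O$ of the hyperplanes. By Tietze's theorem, what remains extends to a continuous $\psi$ with values in the smallest box containing the codewords.

For any such extension, (7) gives $\gamma_t\ge(1+(B+1)^2/\sigma^2)^{-1}$ and $\zeta_t^2\ge\sigma^2/\delta$. The density of $U_t$ is therefore bounded independently of $O$. Choose $O$ with Lebesgue measure small enough that $\mathbb P(U_t\in O)\le\eta$ for all $t\le T$.

**Step 3: Convergence to the ideal weights.** With probability at least $1-T\eta$, we have $V_t=v(t,x_t)$ for all $t\le T$, where $x_0=0$ and

$$
x_t=\Big[x_{t-1}+p_t\,\frac{\chi(\gamma_tV_{t-1}^2/\lambda)}{\chi(p_tV_{t-1}^2)}\,(\Theta+\zeta_tG_t)\Big].
$$

Let $\eta\to0$, and suppose inductively that $x_{t-1}\to Z^{(t-1)}$ in probability. Then $V_{t-1}^2\to H_{t-1}(Z^{(t-1)})$. Bounded convergence, strict monotonicity of the equation for $\gamma_t$, and Step 1 give $\gamma_t\to\lambda p_t$ and $\zeta_t^2\to1/p_t$. They also show that the squared error tends to $e_t$. Each entry of the displayed ratio lies between $1$ and $\gamma_t/(\lambda p_t)$, so $x_t\to Z^{(t)}$. This completes the induction.

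Finally, choose a bounded continuous estimator $f_0$ whose normalized risk on $Z^{(T)}$ is less than $R_k(q_T)+\varepsilon/2$. Take a bounded continuous $f$ with $f(v(T,x))=f_0(x)$ and with the same bound as $f_0$. For small $\eta$, state evolution gives (b). ∎

### A.4 Proof of Theorem 2

Put $m=\min\{d,1/\varepsilon\}$.

**Step 1: The lower bound.** We use the full version of (3). Define

$$
h(q)=\lambda_{\min}\Big(\int xx^\top e^{-q\|x\|^2}\nu(dx)\Big).
$$

Then $h(q)\ge ce^{-B^2q}$ in case (S), and $h(q)\ge c(1+q)^{-1-b/2}$ in case (C).

Since $\delta<1-\rho$, there is a constant $r$ such that $\{\Theta=0,\ \|G\|\le r\}$ has probability $\delta'>\delta$. On this event, the exponential in (5) lies between $e^{-r^2/2-q\|x\|^2}$ and $e^{r^2/2}$. By Cauchy–Schwarz, on the same event,

$$
\operatorname{Cov}(\Theta\mid Z_q)\succeq\mathbb P(\Theta=0\mid Z_q)\,\mathbb E[\Theta\Theta^\top\mid Z_q]\succeq\rho(1-\rho)e^{-3r^2/2}h(q)I.
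$$

Consequently $D(p,q)\ge\delta'\chi(c\,p\,h(q))$ and $R_2(q)\ge c\,h(q)$. For large $d$, the first inequality implies $\bar p_t\le C/h(\bar q_{t-1})$, uniformly in $\sigma$.

Let $\Phi(x)=e^{Cx}$ in case (S) and $\Phi(x)=Cx^{1+b/2}$ in case (C). For large enough $C$, induction gives

$$
1+\bar q_T\le\Phi^{\circ T}(1),\qquad R_2(\bar q_T)\ge1/\Phi^{\circ(T+1)}(1).
$$

If $T\le N(m)-C'$ for a large constant $C'$, then $\Phi^{\circ(T+1)}(1)\le m^{1/10}$. Proposition 4 applies. With probability at least $1-1/d$, the output error is at least $m^{-1/10}-d^{-1/4}$, which exceeds $1/m\ge\varepsilon$ for large $m$.

**Step 2: Two-level weights.** Let $\rho'=(\rho+\delta)/2$. For a union of blocks $A$ with at most $\rho'd$ coordinates, put $n'=n-|A|\ge cd$ and

$$
Y_A=X_A^+\tilde y,\qquad Y_{A^c}=\frac1{n'}X_{A^c}^\top(I-X_AX_A^+)\tilde y .
$$

Take $W$ diagonal, equal to $\Omega$ on $A$ and $1/\Omega$ elsewhere. As $\Omega\to\infty$, the normal equations give $z\to(Y_A,0)$ and $(n\Omega/n')z_{A^c}\to Y_{A^c}$ almost surely. We first analyze an algorithm that observes $Y$ exactly.

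Condition on $\theta$ and $A$, and suppose $\sigma^2+\|\theta_{A^c}\|^2/d\le a$. The event $\mathcal G=\{s_{\min}(X_A)\ge c\sqrt d\}$ has probability at least $1-e^{-cd}$. We claim that every block satisfies

$$
\mathbb P\big(\mathcal G,\ \|Y_i-\theta_i\|\ge x\sqrt a\big)\le Ce^{-cx}. \tag{10}
$$

To see this, let $\xi=X_{A^c}\theta_{A^c}+s\epsilon$. This vector is independent of $X_A$ and has i.i.d. centered Gaussian entries of variance at most $ad$. On $A$, the claim follows from $Y_A-\theta_A=X_A^+\xi$. Off $A$, condition on $X_A$ and rotate the rows. Each coordinate of $Y$ is then an average of $n'$ i.i.d. products of jointly Gaussian variables. These products are unbiased for the corresponding coordinate of $\theta$ and have sub-exponential norm at most $C\sqrt{ad}$. Bernstein's inequality gives (10).

**Step 3: Selecting the next support.** Let $A'$ consist of the $\lfloor\rho'd/b\rfloor$ blocks of $Y$ with the largest norms. Outside probability $e^{-cd}$, at most a fraction $(\rho+\rho')/2$ of the blocks of $\theta$ are nonzero. Then $A'$ contains at least $cd$ zero blocks of $\theta$, so its smallest block norm $\tau$ satisfies $\tau^2\le C\|Y-\theta\|^2/d$.

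For $\ell\ge1$, (10) and Markov's inequality give $\tau\le\ell\sqrt a$ outside additional probability $C/\ell^2$. Each omitted block then satisfies

$$
\|\theta_i\|\le2\ell\sqrt a\qquad\text{or}\qquad\|Y_i-\theta_i\|\ge\|\theta_i\|/2.
$$

Now let $a$ be deterministic and average over $\theta$ and the past. Restricted to the preceding events and the hypothesis on $a$, the expectation of $\|\theta_{(A')^c}\|^2/d$ is at most

$$
C\,\mathbb E\big[\|\Theta\|^2e^{-c\|\Theta\|/(\ell\sqrt a)}\big]\le J(\ell\sqrt a),
$$

where $J(r)=Ce^{-c/r}$ in case (S) and $J(r)=Cr^{2+b}$ in case (C). By Markov's inequality again, outside additional probability $1/\ell^2$,

$$
\|\theta_{(A')^c}\|^2/d\le\ell^2J(\ell\sqrt a). \tag{11}
$$

**Step 4: The upper bound.** Begin with $T_0$ iterations using $A=\emptyset$, and average their vectors $Y$. By the same Bernstein bound, the average satisfies (10) with $a_0=(1+B^2)/T_0$. Then alternate Step 3 with Step 2 on fresh batches. In selection $j=0,1,\dots$, use

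$$
\ell_j=2^j\ell_0,\qquad a_{j+1}=2\ell_j^2J(\ell_j\sqrt{a_j}).
$$

Choose the constant $\ell_0$ so that the Markov failure probabilities sum to at most $0.1$. By (11), selection $j$ omits normalized energy at most $a_{j+1}/2$. Thus Step 2 applies with $a=a_{j+1}$ as long as $a_{j+1}\ge2\sigma^2$.

For a large enough constant $T_0$, the sequence decays as follows.

- In case (C), $\log(1/a_{j+1})\ge(1+b/2)\log(1/a_j)-C(j+1)$. Dividing by $(1+b/2)^{j+1}$ and summing gives $\log(1/a_j)\ge(1+b/2)^j$.
- In case (S), put $x_j=a_j^{-1/8}$. If $x_j\ge\ell_j$ is large, then $x_{j+1}^8\ge cx_j^{-2}e^{cx_j^3}\ge e^{8x_j}$. By induction, $x_{j+1}\ge e^{x_j}\ge\ell_{j+1}$ for all $j$.

Let $\varepsilon'=\varepsilon/C_1$ for a large constant $C_1$. The hypothesis of the theorem lets us assume $2\sigma^2\le\varepsilon'$. Stop at the first $j\ge1$ with $a_j\le\max\{\varepsilon',d^{-5}\}$. This takes at most $N(m)+C$ iterations.

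With probability $1-O(1/d)$, every nonzero block has norm greater than $d^{-2}$. In that case, an omitted normalized energy of at most $d^{-5}$ must be zero. The last selected set therefore satisfies $\sigma^2+\|\theta_{A^c}\|^2/d\le2\varepsilon'$. By (10), one more iteration produces $(Y_A,0)$ with error at most $C\varepsilon'\le\varepsilon/2$, outside probability $0.1$. The total success probability exceeds $0.7$ for large $d$.

It remains to use finite weights. Ties between block norms have probability zero, since they are zeros of nonzero rational functions of the data. As $\Omega\to\infty$ with $d$ and $\sigma$ fixed, the actual policy therefore selects the same sets with probability tending to one, and its last iterate converges to $(Y_A,0)$. A large finite $\Omega$ completes the proof. ∎

### A.5 Proof of Corollary 3

Apply state evolution with block size one. It shows that the limiting errors of an entrywise policy are unchanged if we replace the signal by one with i.i.d. entries from $\pi_1$.

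For (a), the lower bound for network policies follows from Theorem 2. The upper bound in that theorem, together with Theorem 1(a), gives $e_T\le\varepsilon/2$ for some $T\le N(1/\varepsilon)+C$. Theorem 1(b) then supplies the network policy. For entrywise policies, apply the same argument to $\pi_1$, which satisfies (C) with $b=1$.

For (b), monotonicity of $D$ shows that $p_t$ is nondecreasing, so $q_t\ge tp_1\to\infty$. Since $Z_q/q\to\Theta$, we have $\Sigma_q\to\operatorname{diag}(\Theta_j^2)$ in probability. Passing to the limit in (3) gives the formula, which depends only on $\pi_1$. Theorem 1(b) for $\pi_1$ gives the claim about entrywise policies. In the Bernoulli case, $e_\infty=\rho\chi(p)/p=\rho-\rho\chi(p)\ge\rho-\delta$. ∎

## B Technical lemma

For $\mu>0$, write $S_\mu=\mu(\Lambda+\mu I)^{-1}$. Let $\varphi_d$ be the standard Gaussian density on $\mathbb R^d$.

**Lemma 1.** *There is an absolute constant $L_0$ with the following property. Fix $\Lambda\succ0$, $\theta\in\mathbb R^d$, $s>0$ and $L\ge\max\{L_0,\ n+d+\|\theta\|/s\}$, and let $z$ be given by (4).*

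*There are sets $\mathcal M(\Lambda)$ and $\mathcal Z$, each containing at most $L^4$ positive numbers. Neither depends on $\theta$, and $\mathcal Z$ does not depend on $\Lambda$. There are also an event $\mathcal E$ of probability at least $1-1/L$ and a random pair $(\bar\mu,\bar\zeta)$, lying in $\mathcal M(\Lambda)\times\mathcal Z$ on $\mathcal E$, such that:*

*(i) On $\mathcal E$, we have $n\bar\zeta^2\le s^2+\|z-\theta\|^2\le(1+1/L)\,n\bar\zeta^2$.*

*(ii) For every $(\mu_0,\zeta_0)\in\mathcal M(\Lambda)\times\mathcal Z$ and Borel set $A$, with $G\sim\mathcal N(0,I_d)$,*

$$
\mathbb P\big(\mathcal E,\ (\bar\mu,\bar\zeta)=(\mu_0,\zeta_0),\ z\in A\big)\le L^{18}\,\mathbb P\big(S_{\mu_0}(\theta+\zeta_0G)\in A\big).
$$

*Proof.* Define

$$
r=\tilde y-Xz,\quad \Delta=\theta-z,\quad \beta^2=s^2+\|\Delta\|^2,\quad \zeta=\frac\beta{\sqrt n},\quad \mu=\frac{\|r\|}\zeta,\quad w=\frac{X^\top r}{\|r\|}.
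$$

The normal equations give $\Lambda z=X^\top r$ and $\tilde y=(I+X\Lambda^{-1}X^\top)r$. In particular, $r\ne0$ almost surely. All objects constructed below are Borel in the data and in $(\Lambda,\theta)$.

**Step 1: A pointwise density bound.** For fixed $X$, change variables from $\tilde y$ to $r$. The Jacobian is $\det(\Lambda+X^\top X)/\det\Lambda$. For fixed $r$, rotate the rows of $X$ into $w^\top$ and a matrix $X'$ with rows $x_1',\dots,x_{n-1}'$. Finally, change variables from $w=\Lambda z/\|r\|$ to $z$, with Jacobian $\det\Lambda/\|r\|^d$.

Since $s\epsilon=r-X\Delta$, the joint density of $(z,r,X')$ is

$$
\frac{\det(\Lambda+ww^\top+X'^\top X')}{\|r\|^d}\;\varphi_d(w)\frac{\varphi_1(w_0)}s\prod_{l=1}^{n-1}\varphi_d(x_l')\frac{\varphi_1(\langle x_l',\Delta\rangle/s)}s, \tag{12}
$$

where $w_0=(\|r\|-\langle w,\Delta\rangle)/s$. Each factor in the product equals $(2\pi\beta^2)^{-1/2}$ times the density of $\mathcal N(0,P)$, where $P=(I+\Delta\Delta^\top/s^2)^{-1}\preceq I$.

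Let $X'$ have i.i.d. rows with this law, and put $H=\Lambda+ww^\top$. Diagonalizing $H^{-1/2}PH^{-1/2}$ and expanding in principal minors gives

$$
\mathbb E\det(H+X'^\top X')=\det H\sum_{j=0}^{\min(n-1,d)}\frac{(n-1)!}{(n-1-j)!}\,\mathsf e_j(H^{-1/2}PH^{-1/2}),
$$

where $\mathsf e_j$ is the $j$th elementary symmetric polynomial of the eigenvalues. Using $\mu^{n-1-j}/(n-1-j)!\le e^\mu$, we find

$$
\begin{aligned}
\mathbb E\det(H+X'^\top X')&\le\frac{(n-1)!\,e^\mu}{\mu^{n-1}}\det(H+\mu P)\\
&\le\frac{(n-1)!\,e^\mu}{\mu^{n-1}}\Big(1+\frac{\|w\|^2}\mu\Big)\det(\Lambda+\mu I).
\end{aligned}\tag{13}
$$

Next, put $g=w-\Delta/\zeta$, so that $z=S_\mu(\theta+\zeta g)$. Expanding the squares gives

$$
\|w\|^2+w_0^2=\|g\|^2+(w_0-s/\zeta)^2+2\mu-n.
$$

Therefore

$$
\varphi_d(w)\varphi_1(w_0)\le(2\pi)^{-1/2}e^{n/2-\mu}\varphi_d(g). \tag{14}
$$

For fixed parameters $(\mu,\zeta)$, the density of $S_\mu(\theta+\zeta G)$ at $z$ is

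$$
\phi_{\mu,\zeta}(z)=\det(I+\Lambda/\mu)\,\zeta^{-d}\,\varphi_d\Big(\frac{\Lambda z}{\mu\zeta}-\frac\Delta\zeta\Big).
$$

Integrate (12) over $X'$ and over the direction of $r$. The latter contributes $2\pi^{n/2}\|r\|^{n-1}/\Gamma(n/2)$. At fixed $z$, substitute $\|r\|=\mu\zeta$. By (13) and (14), the joint density $f$ of $(z,\mu)$ satisfies

$$
f(z,\mu)\le\frac{2^{1-n/2}\Gamma(n)e^{n/2}}{\Gamma(n/2)\,n^{(n-1)/2}}\cdot\frac\zeta s\Big(1+\frac{\|w\|^2}\mu\Big)\phi_{\mu,\zeta}(z).
$$

Stirling's bounds show that the first factor is at most $2\sqrt n$. Hence

$$
f(z,\mu)\le\frac{2\beta}s\Big(1+\frac{\|w\|^2}\mu\Big)\phi_{\mu,\zeta}(z). \tag{15}
$$

**Step 2: Bounding the ranges.** By rotational invariance, assume in this step that $\Lambda$ is diagonal with $\Lambda_1\le\dots\le\Lambda_d$. Put $\omega=1/\Lambda_n$ if $n\le d$, and $\omega=0$ otherwise. Define

$$
\mathcal E=\big\{\|w\|\le L,\quad \beta\le sL^{10},\quad L^{-14}\le(1+\omega)\mu\le L^{10}\big\}.
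$$

Let $x_j$ be the columns of $X$, and let $K=(I+X\Lambda^{-1}X^\top)^{-1}$. Each of the following four statements adds failure probability $O(L^{-2})$.

1. We have $\|X\|\le L$ and $\|\epsilon\|\le L$. Hence $\|w\|\le L$ and $\|\tilde y\|\le2sL^2$.

2. Let $K_j=(I+\sum_{l\ne j}x_lx_l^\top/\Lambda_l)^{-1}$, with unit top eigenvector $a_j$. This vector is independent of $x_j$, so $|\langle a_j,x_j\rangle|\ge L^{-3}$ for all $j$. The Sherman–Morrison formula then gives
$$
|z_j|=\frac{|x_j^\top K_j\tilde y|}{\Lambda_j+x_j^\top K_jx_j}\le\frac{\|x_j\|\,\|\tilde y\|}{\langle a_j,x_j\rangle^2}\le2sL^9.
$$
Thus $\beta\le sL^{10}$.

3. If $n\le d$, each of $x_1,\dots,x_n$ is at distance at least $L^{-3}$ from the span of the others. Their matrix then has least singular value at least $L^{-7/2}$, so $\lambda_{\min}(X\Lambda^{-1}X^\top)\ge\omega L^{-7}$. Testing on a unit vector orthogonal to $x_1,\dots,x_{n-1}$ bounds the same eigenvalue above by $\omega L^2$. If $n>d$, this eigenvalue is zero. In both cases, $L^{-2}\le(1+\omega)\|K\|\le L^7$.

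4. Given $X$, the component of $\tilde y$ along a top eigenvector of $K$ is Gaussian with variance $s^2$. Its absolute value is therefore at least $sL^{-2}$. Since $r=K\tilde y$, we get $sL^{-2}\|K\|\le\|r\|\le2sL^2\|K\|$.

As $\mu=\sqrt n\|r\|/\beta$, these statements imply $\mathcal E$. So $\mathbb P(\mathcal E)\ge1-1/L$ for large $L_0$.

**Step 3: Discretization.** Round $\mu$ and $\zeta$ down to points $\bar\mu$ and $\bar\zeta$ of the grid $\exp(L^{-3}\mathbb Z)$. Let $\mathcal M(\Lambda)$ and $\mathcal Z$ be the images under this rounding of

$$
\Big[\frac{L^{-14}}{1+\omega},\frac{L^{10}}{1+\omega}\Big]\qquad\text{and}\qquad\Big[\frac s{\sqrt n},\frac{sL^{10}}{\sqrt n}\Big].
$$

Each set has at most $L^4$ elements, and (i) holds.

On $\mathcal E$, both $\|w\|$ and $\|\Delta\|/\zeta$ are at most $L$. Rounding therefore changes the argument of $\varphi_d$ in $\phi_{\mu,\zeta}(z)$ by $O(L^{-2})$, and its squared norm by $O(L^{-1})$. Rounding down can only increase the prefactor. It follows that $\phi_{\mu,\zeta}(z)\le2\phi_{\bar\mu,\bar\zeta}(z)$.

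Now integrate (15) over $z\in A$ and over the cell of $\mu_0$. Since $\mu_0\le L^{10}$, the probability in (ii) is at most

$$
4L^{10}\int_{\mu_0}^{\mu_0\exp(L^{-3})}\Big(1+\frac{L^2}\mu\Big)d\mu\;\int_A\phi_{\mu_0,\zeta_0}(z)\,dz\le L^{18}\int_A\phi_{\mu_0,\zeta_0}(z)\,dz.\qquad∎
$$

## C Evaluating the recursion

Let $\Theta\sim\mathrm{Bernoulli}(\rho)$, so that $\Sigma_q=\mathbb P(\Theta=1\mid Z_q)$. Then

$$
\mathbb E[\Sigma_q\mathbf 1\{\Theta=0\}]=R_2(q)\le\tfrac12\,\mathbb E\sqrt{\Sigma_q(1-\Sigma_q)}=\tfrac12\sqrt{\rho(1-\rho)}\,e^{-q/8}.
$$

Since $\chi(x)\le\min\{1,x\}$, we have $D(p,q)\le\rho+pR_2(q)$. For $\delta>\rho$, (3) then gives

$$
e_t\le\frac{\rho\sigma^2+\delta R_2(q_{t-1})}{\delta-\rho}.
$$

Take $\rho=\sigma^2=0.01$ and $\delta=1/8$. The first equation in (3) gives $p_1>6.44$, so $q_7>45$ and $R_2(q_7)\le1.8\times10^{-4}$. Hence $e_8\le1.07\times10^{-3}$.

For the lower bound, the equation in Corollary 3(b) becomes $p+\chi(p)=12.5$. Its solution is less than $11.6$, so $e_8\ge e_\infty=0.01/(1+p)\ge7.9\times10^{-4}$.
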